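# The minimax cost of posterior means in smooth high-dimensional state-space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finke and Thiery (2023) introduced particle methods with random-walk proposals that stay stable in state-space models with $T$ latent states of large dimension $D$. We ask whether any algorithm can be faster. We consider models whose log-posterior has a bounded Hessian and whose Poincaré constant is $O(\kappa)$. An algorithm receives one exact posterior draw and may make $n$ adaptive evaluations of the $T$ factors of the posterior density. For large $D$, and $T$ and $n$ polynomial in $D$, we prove that the minimax mean squared error for posterior means, in units of posterior variance, has exact order $(1+n/(TD\kappa))^{-1}$. This holds for the latent states if $\kappa\le\min(T,D)^2$, and for a scalar static parameter if $\kappa\le TD$. The rate is attained by the two-particle version of the random-walk embedded hidden Markov model algorithm of Finke and Thiery. Thus, in these ranges and in the worst case, no method based on likelihood evaluations avoids the linear cost in the dimension, the quadratic cost in the correlation time of the states, or the cost of missing information. Gradients save at most a factor of order $D$.

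*MSC2020 subject classifications:* Primary 65C05; secondary 62C20, 65C40, 68Q17.

*Keywords and phrases:* high dimensions; Markov chain Monte Carlo; missing information; query complexity; state-space model.

## 1. Introduction

### 1.1. Summary

This work determines the worst-case cost of estimating posterior means in smooth state-space models with $T$ latent states of dimension $D$. The posterior density is a product of $T$ factors. We count evaluations of single factors, so a full likelihood evaluation costs $T$. The *effective sample size* of an estimator is the posterior variance divided by the mean squared error.

Finke and Thiery (2023) showed that the iterated conditional sequential Monte Carlo algorithm of Andrieu, Doucet and Holenstein (2010) breaks down unless the number of particles is exponential in $D$. Their remedy is to scatter the particles around the current path with variance of order $1/D$. It comes in two versions, the *i-RW-CSMC* algorithm and the *random-walk embedded hidden Markov model (RW-EHMM)* algorithm. For models with independent spatial components, they proved that acceptance rates and jumping distances have non-trivial limits. This points to a cost of order $TD$ per effective sample.

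Their discussion suggests three ways of gaining speed: blocking in space, exploiting the temporal structure, and averaging over particles in the parameter updates. Behind all three is the question of how fast *any* algorithm can be, whether it is a Markov chain or not.

We answer this question for models whose log-posterior has a bounded Hessian and whose Poincaré constant is $O(\kappa)$. Let $D$ be large, and let $T$ and the budget $n$ be polynomial in $D$. Let $\kappa$ lie in the ranges shown in Table 1. Then, for every algorithm, there is a model on which $n$ evaluations and one exact draw give only $O(1+n/(TD\kappa))$ effective samples. The RW-EHMM algorithm with two particles attains this order on every model in the class. Each factor in the cost has a meaning.

1. **Dimension.** The factor $D$ is necessary even for log-concave posteriors whose Hessian is within $1/4$ of the identity. Spending part of the budget on learning a surrogate or a control variate does not remove it.
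2. **Persistence.** For states with correlation time $\tau\le\min(T,D)$, we have $\kappa=\tau^2$. No blocking or multiscale scheme reduces this factor over the whole class.
3. **Missing information.** For a static parameter, $\kappa$ controls the ratio of complete to observed information, which is what slows down Gibbs samplers. For $\kappa\le TD$, no way of integrating out the states avoids this factor over the whole class.

**Table 1.** *Worst-case number of factor evaluations per effective sample, for large $D$ and with $T$ and the budget polynomial in $D$. The last column counts gradient evaluations.*

| Estimand | Range | RW-EHMM | Any algorithm | Any algorithm, with gradients |
|---|---|---|---|---|
| States, log-concave models | $\kappa=1$ | $O(TD)$ | $\Omega(TD)$ | $\Omega(T)$ |
| States | $\kappa\le\min(T,D)^2$ | $O(TD\kappa)$ | $\Omega(TD\kappa)$ | $\Omega(T\kappa)$ |
| Static parameter | $\kappa\le TD$ | $O(TD\kappa)$ | $\Omega(TD\kappa)$ | $\Omega(T\kappa)$ |

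The lower bound rests on one construction. A slowly mixing variable rotates the log-likelihood between two Gaussian random functions of the other variables. If the two functions are independent, the rotation leaves the marginal likelihood essentially unchanged. A small correlation $\rho$ between them creates a force on the slow variable which grows with the dimension and shifts its posterior mean. Yet each evaluation carries only $O(\rho^2)$ information about the sign of $\rho$, wherever it is made.

### 1.2. Related work

Most lower bounds in the Markov chain Monte Carlo (MCMC) literature concern a given family of algorithms. Examples are the results of Roberts, Gelman and Gilks (1997) and Andrieu et al. (2024) for random-walk Metropolis, of Lee, Shen and Tian (2021) for Metropolised gradient methods, and of Pozza and Zanella (2025) for multi-proposal methods. The link between missing information and the convergence rate goes back to Dempster, Laird and Rubin (1977) for the EM algorithm and to Liu (1994) for data augmentation.

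The closest work is on query complexity. Chewi et al. (2023) bound the number of gradients needed for one draw, using Gaussian targets in high dimensions. A Gaussian target can be learnt from $O(D^2)$ values, after which draws are free, so such examples cannot give a lasting cost per effective sample. Ge, Lee and Lu (2020) prove a lower bound of $D^{1-o(1)}\varepsilon^{-2+o(1)}$ for estimating normalising constants to relative error $\varepsilon$. They hide a small bias among many random perturbations, and our construction belongs to that tradition. Chatterji, Bartlett and Long (2022) treat noisy gradients, whereas our evaluations are exact. To our knowledge, the bounds per effective sample proved here are new, even for $T=\kappa=1$.

Several tools are borrowed.

- The random functions are spherical $p$-spin Hamiltonians. We control them by the high-temperature second-moment method (Aizenman, Lebowitz and Ruelle, 1987; Bovier, Kurkova and Löwe, 2002) and by a net argument (Tomioka and Suzuki, 2014).
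- The initial draw is handled by planting (Achlioptas and Coja-Oghlan, 2008).
- Adaptive queries are handled by orthogonalisation and Assouad's method, as in Simchowitz, El Alaoui and Recht (2018) and Arias-Castro, Candès and Davenport (2013).
- The upper bound combines results of Andrieu et al. (2024) and Ascolani, Lavenant and Zanella (2026) with Gaussian localisation (Chen and Eldan, 2022; Chen et al., 2022). Secchi and Zanella (2025) give related bounds for Metropolis-within-Gibbs samplers under log-concavity.

### 1.3. Contributions and structure

**Section 2** defines the models and the admissible algorithms.

**Section 3** analyses the RW-EHMM algorithm, to supply the matching upper bound.

- Proposition 3.1 gives a spectral gap of order at least $1/(D\kappa)$, uniformly in $T$.

**Section 4** contains the main contribution, the lower bounds.

- Theorem 4.1 bounds the error of every algorithm, and Corollary 4.2 gives the minimax rate.
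- Proposition 4.3 shows that, without an initial draw, even one draw of the parameter costs order $TD\kappa$.

The proofs are in the appendix.

### 1.4. Notation and conventions

We write $[T]=\{1,\dots,T\}$. The symbols $|\cdot|$ and $\|\cdot\|$ denote the Euclidean and operator norms. The letters $c$ and $C$ denote positive universal constants that may change from line to line. We write $\mathrm{KL}$ and $\mathrm{TV}$ for the Kullback–Leibler divergence and the total variation distance.

## 2. Setting

### 2.1. Feynman–Kac model

Let $m_t$ be transition densities and $G_t$ positive potential functions on $\mathbb R^D$. Put $U_t=-\log m_t-\log G_t$. The target is

$$\pi(\mathrm dz)\propto e^{-U(z)}\,\mathrm dz,\qquad U=\sum_{t=1}^TU_t.$$

We study two problems.

- In the *smoothing problem*, $z=x_{1:T}$ and $U_t$ depends on $(x_{t-1},x_t)$, with $x_0$ ignored.
- In the *parameter problem*, $z=(\theta,x_{1:T})$ and every $U_t$ may also depend on $\theta\in\mathbb R$. The prior of $\theta$ is absorbed into $U_1$.

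For $\kappa\ge1$, we make two assumptions.

**A1** $U$ is twice continuously differentiable and $\|\nabla^2U\|\le5$ everywhere.

**A2** $\operatorname{var}_\pi(f)\le4\kappa\,\pi(|\nabla f|^2)$ for all smooth $f\in L^2(\pi)$.

The numbers 5 and 4 are chosen for convenience. Neither convexity nor any product structure is assumed. Let $\mathfrak S_\kappa$ and $\mathfrak P_\kappa$ be the classes of smoothing and parameter problems that satisfy A1 and A2.

*Example (persistent states).* A stationary Gaussian autoregression with unit innovation variance and coefficient $1-1/\tau$ satisfies A1 and A2 with $\kappa=\tau^2$.

*Example (missing information).* In the parameter problem, A1 means that $\theta$ is measured in units in which the complete-data information $\pi(\partial_\theta^2U)$ is at most 5. By A2, the posterior variance of $\theta$ is at most $4\kappa$. The ratio of complete information to posterior precision is therefore at most $20\kappa$.

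### 2.2. Admissible algorithms

An *algorithm with budget $n$* receives one exact draw from $\pi$ for free. It then makes at most $n$ evaluations. For each, it chooses $t$ and a point, using everything seen so far, and receives the exact value of $U_t$ there. Randomisation and computation are unrestricted. The free draw places MCMC methods at stationarity, as in Finke and Thiery (2023), and it only strengthens a lower bound.

Let $x_{t,1}$ be the first component of $x_t$. The minimax risks are

$$\mathcal R^{\mathrm S}(n)=\inf\,\sup_{\mathfrak S_\kappa}\frac1T\sum_{t=1}^T\frac{\mathbb E[(\hat\mu_t-\pi(x_{t,1}))^2]}{\operatorname{var}_\pi(x_{t,1})},\qquad
\mathcal R^{\mathrm P}(n)=\inf\,\sup_{\mathfrak P_\kappa}\frac{\mathbb E[(\hat\mu-\pi(\theta))^2]}{\operatorname{var}_\pi(\theta)}.$$

The infima are over all algorithms with budget $n$, and $\hat\mu_t$ and $\hat\mu$ are their outputs. For comparison, the average of $m$ independent draws has risk $1/m$.

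## 3. Existing methodology: the RW-EHMM algorithm

### 3.1. Description of the algorithm

Split $z$ into blocks $z_j$, namely the states $x_1,\dots,x_T$ and, if present, $\theta$.

> **Algorithm 1** (two-particle RW-EHMM). Given $z$:
>
> 1. Independently for each block, sample $z_j'\sim\mathrm N(z_j,D^{-1}I)$ and set $S_j=\{z_j,z_j'\}$.
> 2. Return a point of $\prod_jS_j$, chosen with probability proportional to $e^{-U}$.

Step 2 is forward filtering and backward sampling for a two-state chain (Neal, 2003), with one forward pass for each value of $\theta$. It needs at most $8T$ evaluations.

Without $\theta$, this is Algorithm 2 of Finke and Thiery (2023) with $N=1$. With $\theta$, it is their Algorithm 7, which builds on Shestopaloff and Neal (2013), with $N=1$ and Barker's acceptance rule.

### 3.2. Stability in high dimensions

The following result is proved in Appendix A.

**Proposition 3.1** (upper bound). *Assume A1 and A2. For all $T$ and $D$, the Markov kernel of Algorithm 1 is $\pi$-reversible and positive, and its spectral gap is at least $c/(D\kappa)$. Consequently, for all $n$,*

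$$\max\{\mathcal R^{\mathrm S}(n),\mathcal R^{\mathrm P}(n)\}\le C\Big(1+\frac n{TD\kappa}\Big)^{-1}.$$

## 4. Lower bounds for all algorithms

### 4.1. Main results

**Theorem 4.1** (lower bound). *There are universal constants $c$ and $D_0$ with the following property. Let $D\ge D_0$, $1\le A\le D^{1/3}$ and $T,n\le D^A$.*

1. *If $1\le\kappa\le\min(T,D)^2$, then*
$$\mathcal R^{\mathrm S}(n)\ge\frac{c}{A^{12}}\Big(1+\frac n{TD\kappa}\Big)^{-1}.$$
2. *If $1\le\kappa\le TD$, then the same bound holds for $\mathcal R^{\mathrm P}(n)$.*

*Both bounds remain valid if the algorithm knows the transition densities and may obtain the value and gradient of a factor at the price of $D$ evaluations. For $\kappa=1$, they also hold over the models with $\frac34I\preceq\nabla^2U\preceq\frac54I$.*

Together with Proposition 3.1, this gives the following.

**Corollary 4.2** (minimax rate). *Fix $A\ge1$. For all sufficiently large $D$, all $T,n\le D^A$, and $\kappa$ in the ranges of Theorem 4.1,*

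$$\mathcal R^{\mathrm S}(n)\asymp\Big(1+\frac n{TD\kappa}\Big)^{-1},\qquad \mathcal R^{\mathrm P}(n)\asymp\Big(1+\frac n{TD\kappa}\Big)^{-1}.$$

*The constants depend only on $A$, and Algorithm 1 attains both rates.*

For $T$ and $n$ up to $\exp(D^{1/3})$, the upper and lower bounds still agree up to polylogarithmic factors.

*Example (classical MCMC kernels).* For $T=1$ and no parameter, Algorithm 1 is Barker's random-walk kernel. On well-conditioned log-concave targets, its cost of order $D$ per effective sample is therefore optimal among all algorithms that use polynomially many values of the density.

The same construction gives a bound for a single draw.

**Proposition 4.3** (cost of one draw). *Fix $A\ge1$. Let $D$ be sufficiently large, $T\le D^A$ and $1\le\kappa\le TD$. Suppose that an algorithm has no initial draw and that, for every model in $\mathfrak P_\kappa$, its output is within total variation distance $1/4$ of the posterior of $\theta$. Then it needs at least $cA^{-12}TD\kappa$ evaluations or, if it has access to gradients, at least $cA^{-12}T\kappa$ gradient evaluations.*

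*This remains true over the models which also satisfy $\nabla U(0)=0$ and a logarithmic Sobolev inequality with constant $4\kappa$.*

Here, the logarithmic Sobolev inequality with constant $K$ is $\operatorname{Ent}_\pi(f^2)\le2K\pi(|\nabla f|^2)$.

*Remark.* Under convexity, momentum improves continuous-time relaxation from order $\kappa$ to order $\sqrt\kappa$ (Lu and Wang, 2022). Proposition 4.3 with $T=1$ shows that, for $\kappa\le D$, no algorithm gets by with $O(\sqrt\kappa)$ gradients under smoothness and a logarithmic Sobolev inequality alone. Yue, Fang and Lin (2023) prove an analogous fact in optimisation. For gradient-based upper bounds with subpolynomial dependence on the dimension, see OpenAI (2026) and Guo et al. (2026).

### 4.2. Description of the hard models

In the rest of the paper, $D$, $A$, $T$ and $\kappa$ are as in Theorem 4.1.

#### 4.2.1. Prior

We split $z$ into a *slow* vector $\xi$ and *fast* vectors $w_1,\dots,w_T\in\mathbb R^d$. Under the prior, $\xi\sim\mathrm N(0,\Sigma)$, and the $w_t$ are independent of $\xi$ and of each other, with law $\gamma=\mathrm N(0,I_d)$. Factor $t$ involves the slow coordinate $\xi_{i(t)}$. With $\tau=\sqrt\kappa$, the two cases are as follows.

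| | Parameter problem | Smoothing problem |
|---|---|---|
| $\xi$ | $\theta$ | $(x_{1,1},\dots,x_{T,1})$ |
| $w_t$ | $x_t$, so $d=D$ | $x_{t,2:D}$, so $d=D-1$ |
| $\Sigma$ | $\kappa$ | $\Sigma_{tu}=\frac{\tau}{2-1/\tau}(1-1/\tau)^{\lvert t-u\rvert}$ |
| $i(t)$ | $1$ | $t$ |
| $k$ (factors per slow coordinate) | $T$ | $1$ |
| $v$ (bound on $\Sigma_{ii}$) | $\kappa$ | $\tau$ |
| $b=k\kappa/v$ | $T$ | $\tau$ |

In the smoothing problem, $\xi$ is the autoregression from Section 2.1. In both cases, $\Sigma$ has non-negative entries and row sums at most $\kappa$, and

$$\kappa^{-1}I\preceq\Sigma^{-1}\preceq4I.\tag{1}$$

Next we divide $[T]$ into *groups* of consecutive times.

- In the parameter problem, there is one group, and we call $\theta$ a *core coordinate*.
- In the smoothing problem, there is one group if $T<\lceil16\tau\rceil$. Otherwise the groups have sizes between $16\tau$ and $34\tau$. We call $\xi_t$ a core coordinate if $t$ is at distance at least $4\tau$ from every other group.

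Every group has size between $b$ and $34b$, and at least half of the slow coordinates are core coordinates.

#### 4.2.2. Potential functions

Set $p=\lceil100A\rceil$ and $\beta=c_0p^{-6}$, where the universal constant $c_0\le1$ is fixed in Lemma B.1. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,\frac14]$ and equals 1 on $[\frac12,\infty)$. Define

$$\Phi(w)=\sqrt{\beta d}\;\chi\big(|w|/\sqrt d\big)\,(w/|w|)^{\otimes p}\in\mathbb R^{d^p}.$$

For a pair of tensors $J_t=(J_t^0,J_t^1)$, put

$$W_t(\alpha,w)=\cos\alpha\,\langle J_t^0,\Phi(w)\rangle+\sin\alpha\,\langle J_t^1,\Phi(w)\rangle .$$

The potential functions are

$$G_t=\exp\{-W_t(\omega\xi_{i(t)},w_t)\},\qquad\omega=\frac1{100\sqrt{kd}}.$$

#### 4.2.3. Random choice of the model

For a *signal strength* $\lambda>0$, put

$$a=\frac{\lambda\sqrt v}{\kappa},\qquad\rho=\frac a{k\beta d\omega},\qquad\text{so that}\qquad\rho^2=\frac{10^4\lambda^2}{\beta^2\kappa bd}.\tag{2}$$

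Give each group $g$ a sign $s_g\in\{-1,1\}$, and set $\rho_t=s_g\rho$ for $t$ in group $g$. Under the law $Q_s$, the pairs formed by corresponding entries of $J_t^0$ and $J_t^1$ are independent across entries and times. They are centred Gaussian with covariance matrix

$$\Gamma(\rho_t)=\begin{pmatrix}1&\rho_t\\\rho_t&1\end{pmatrix}.$$

The next two propositions assume

$$D^{-3A}\le\lambda\le10,\qquad\rho\le1/2.\tag{3}$$

### 4.3. The signs determine the posterior means

**Proposition 4.4.** *Assume (3). For each $s$, there is an event $\mathcal E_s$ with $Q_s(\mathcal E_s)\ge0.995$ on which the following hold.*

1. *The model satisfies A1, A2 and a logarithmic Sobolev inequality with constant $4\kappa$. If $\kappa=1$, then $\frac34I\preceq\nabla^2U\preceq\frac54I$.*
2. *Each core coordinate $\xi_i$ of each group $g$ satisfies*
$$s_g\,\pi(\xi_i)\ge\lambda\sqrt v/5,\qquad\operatorname{var}_\pi(\xi_i)\le2v.$$
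*In the parameter problem, $1/5$ can be replaced by $0.9$.*

### 4.4. The signs are hard to detect

A *paired query* to factor $t$ chooses any $u\in\mathbb R^{d^p}$ and returns $(\langle J_t^0,u\rangle,\langle J_t^1,u\rangle)$. One paired query determines a value of $U_t$, and $d+1\le2D$ of them determine a value and a gradient. So every algorithm in Theorem 4.1 can be simulated with at most $2n$ paired queries.

Let $P_s$ be the joint law of $J\sim Q_s$ and of an exact draw from the resulting posterior. Let $s^g$ be $s$ with the sign of group $g$ reversed. Let $n_g$ be the number of paired queries made to group $g$. The *transcript* of an algorithm consists of its initial draw, its internal randomness and all answers received.

**Proposition 4.5.** *Assume (3). There are laws $\widetilde P_s$ with $\mathrm{TV}(P_s,\widetilde P_s)\le0.01$ such that, for every algorithm, the laws $\mathcal T_s$ of the transcript under $\widetilde P_s$ satisfy*

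$$\mathrm{KL}(\mathcal T_s\,\|\,\mathcal T_{s^g})\le C\lambda^2/\beta+4\rho^2\,\widetilde{\mathbb E}_s[n_g].$$

*For an algorithm without an initial draw, the corresponding divergence under $Q_s$ and $Q_{s^g}$ is at most $4\rho^2\,\mathbb E_s[n_g]$.*

Both propositions are proved in Appendix B, where Theorem 4.1 and Proposition 4.3 are deduced from them.

## 5. Conclusion

*Comparison with classical MCMC algorithms.* The factors $D$ and $\kappa$ are usually blamed on the diffusive behaviour of random walks and Gibbs samplers. In the classes and ranges studied here, they are the price of the information needed to compute a posterior mean. An improvement must use something beyond A1, A2 and values of the likelihood, such as gradients, convexity or spatial structure. In particular, Finke and Thiery (2023) observe that spatial blocking needs a special spatial structure. Theorem 4.1 shows that every method which removes the factor $D$ using only likelihood values needs some additional structure.

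*Limitations.* The lower bounds are worst-case statements, and the hard models are artificial. The constants are far from sharp. The factor $\kappa$ is not claimed to be necessary among log-concave models, or outside the stated ranges. The upper bound assumes a stationary start. It is proved for the RW-EHMM algorithm and not for the i-RW-CSMC algorithm, although the lower bounds apply to both.

*Extensions.* It would be interesting to determine the rate for larger $\kappa$, the dependence on the dimension of $\theta$, and the optimal dependence on $A$.

## Appendix A: Details for Section 3

We use three known facts about a law $\nu\propto e^{-V}$ with $V$ twice continuously differentiable.

**F1** (Brascamp–Lieb and Bakry–Émery; see Bakry, Gentil and Ledoux, 2014). If $\nabla^2V\succeq M\succ0$ for a constant matrix $M$, then $\operatorname{var}_\nu(f)\le\nu(\nabla f^{\mathsf T}M^{-1}\nabla f)$. If $M=mI$, then $\nu$ satisfies a logarithmic Sobolev inequality with constant $1/m$. Equivalently, $\mathrm{KL}(\nu'\|\nu)\le(2m)^{-1}\nu'(|\nabla\log(\mathrm d\nu'/\mathrm d\nu)|^2)$.

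**F2** (Ascolani, Lavenant and Zanella, 2026; the linearisation of their entropy inequality). If $mI\preceq\nabla^2V\preceq LI$ and $Z\sim\nu$, then, for any partition into blocks,

$$\operatorname{var}(f(Z))\le\frac Lm\sum_j\mathbb E\operatorname{var}(f(Z)\mid Z_{-j}).$$

**F3** (Andrieu et al., 2024, Theorem 1). Under the same bounds in dimension $r$, the random-walk Metropolis kernel with proposal variance $\sigma^2$ has spectral gap at least $c\,m\sigma^2e^{-2Lr\sigma^2}$.

**Proof of Proposition 3.1.** Let $Z\sim\pi$, and let $S=(S_j)_j$ be the unordered pairs generated in Step 1. By the symmetry of the proposal, Step 2 samples from the conditional law of $Z$ given $S$. So the kernel is $\mathcal A^*\mathcal A$, where $\mathcal Af=\mathbb E[f(Z)\mid S]$. It is therefore reversible and positive. Define

$$\mathcal D_j(f)=\mathbb E\operatorname{var}(f(Z)\mid Z_{-j},S_j).$$

This is the Dirichlet form of Barker's update of block $j$.

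*Step 1: single-block updates.* Let $Y\sim\mathrm N(Z,I/10)$, independently of $S$ given $Z$. By A1, the law of $Z$ given $Y$ has a potential with Hessian between $5I$ and $15I$.

For bounded $f$, put $h(y)=\mathbb E[f(Z)\mid Y=y]$. Then $\nabla h(y)=10\operatorname{cov}(f(Z),Z\mid Y=y)$. By F1 and the Cauchy–Schwarz inequality, $|\nabla h(y)|^2\le20\operatorname{var}(f(Z)\mid Y=y)$. The law of $Y$ is a convolution, so its Poincaré constant is at most $4\kappa+1/10$. Hence

$$\operatorname{var}_\pi(f)=\operatorname{var}(h(Y))+\mathbb E\operatorname{var}(f\mid Y)\le83\kappa\,\mathbb E\operatorname{var}(f\mid Y).$$

Barker's acceptance probability is at least half of the Metropolis one. Applying F2 and then F3 conditionally on $Y$ gives

$$\mathbb E\operatorname{var}(f\mid Y)\le3\sum_j\mathbb E\operatorname{var}(f\mid Y,Z_{-j})\le CD\sum_j\mathbb E\operatorname{var}(f\mid Y,Z_{-j},S_j)\le CD\sum_j\mathcal D_j(f).$$

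Thus, with $\delta=c/(D\kappa)$,

$$\sum_j\mathcal D_j(f)\ge\delta\operatorname{var}_\pi(f).\tag{4}$$

This extends to all $f\in L^2(\pi)$ by density.

*Step 2: simultaneous updates.* Let $g$ be a centred, square-integrable function of $S$. Put $f=\mathbb E[g\mid Z]$ and $g_j=\mathbb E[g\mid Z,S_j]$.

Given $(Z,S_j)$, the law of the other pairs depends only on $Z_{-j}$. So $g_j$ is a function of $(Z_{-j},S_j)$, and therefore $\mathcal D_j(f)\le\mathbb E[(g_j-f)^2]$.

The $S_j$ are independent given $Z$, so the variables $g_j-f$ are mutually orthogonal projections of $g-f$. By (4) and Bessel's inequality,

$$\delta\,\mathbb E[f^2]\le\sum_j\mathbb E[(g_j-f)^2]\le\mathbb E[(g-f)^2]=\mathbb E[g^2]-\mathbb E[f^2].$$

Hence $\|\mathcal A^*\mathcal A\|\le1/(1+\delta)$ on centred functions, which proves the bound on the gap.

*Step 3: risk.* With budget $n$, we can average over $m=1+\lfloor n/(8T)\rfloor$ states of the stationary chain. The variance of this average, divided by the posterior variance, is at most $\min\{1,2(1+\delta)/(\delta m)\}$. This gives the risk bound. ∎

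## Appendix B: Details for Section 4

Throughout, $D$ exceeds a sufficiently large universal constant. Recall that $T\le D^A$, $\kappa\le D^{2A}$ and $100\le p\le101D^{1/3}$.

### B.1. Regularity of the potential functions

**Lemma B.1.** *Let $c_0$ be small enough. With $Q_s$-probability at least $1-2Te^{-d}$, the following hold.*

1. *For all $t$, all $w$ and all complex $\alpha$ with $|\operatorname{Im}\alpha|\le\frac12$, we have $|W_t(\alpha,w)|\le d/100$.*
2. *The Hessian of $(\xi,w_{1:T})\mapsto\sum_tW_t(\omega\xi_{i(t)},w_t)$ has norm at most $1/4$ everywhere.*

**Proof.** Let $J$ be one of the $2T$ tensors. Its entries are independent standard normal variables. Let $|||J|||$ be the supremum of $\langle J,u_1\otimes\dots\otimes u_p\rangle$ over unit vectors.

The unit sphere has a $1/(2p)$-net with at most $(1+4p)^d$ points. Replacing the vectors one at a time shows that $|||J|||$ is at most twice the maximum over this net. Since $p\ge100$,

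$$Q_s\big(|||J|||>2p\sqrt d\big)\le(1+4p)^{dp}e^{-p^2d/2}\le e^{-d}.$$

Assume that $|||J|||\le2p\sqrt d$ for all $2T$ tensors.

At a unit vector, the polynomial $u\mapsto\langle J,u^{\otimes p}\rangle$ has gradient at most $p|||J|||$ and Hessian at most $p^2|||J|||$ in norm. On $\{|w|\ge\sqrt d/4\}$, the maps $w/|w|$ and $\chi(|w|/\sqrt d)$ have first derivatives $O(d^{-1/2})$ and second derivatives $O(d^{-1})$. So $h=\langle J,\Phi(\cdot)\rangle$ satisfies

$$|h|\le2p\sqrt\beta\,d,\qquad|\nabla h|\le Cp^2\sqrt{\beta d},\qquad\|\nabla^2h\|\le Cp^3\sqrt\beta.$$

Part 1 follows, because $p\sqrt\beta\le10^{-4}$ and $|\cos\alpha|,|\sin\alpha|\le\cosh\frac12$.

For part 2, consider the three blocks of the Hessian.

- The $(w,w)$ block is block diagonal, with norm at most $Cp^3\sqrt\beta$.
- The $(\xi,\xi)$ block is diagonal, with entries at most $Ck\omega^2p\sqrt\beta\,d\le Cp\sqrt\beta$.
- Each slow coordinate interacts with its own $k$ fast vectors. So the mixed block has norm at most $C\sqrt k\,\omega p^2\sqrt{\beta d}\le Cp^2\sqrt\beta$.

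The total is at most $C\sqrt{c_0}$, which is at most $1/4$ for small $c_0$. ∎

### B.2. Integrating out the fast variables

Define

$$Y_t(\alpha)=\int e^{-W_t(\alpha,w)}\,\gamma(\mathrm dw),\qquad\bar Y_t(\alpha)=\exp\Big\{\frac{\beta d}2(1+\rho_t\sin2\alpha)\Big\},\qquad F_t=\frac{Y_t}{\bar Y_t}.$$

Write $e(\alpha)=(\cos\alpha,\sin\alpha)^{\mathsf T}$. Then $e(\alpha)^{\mathsf T}\Gamma(\rho_t)e(\alpha)=1+\rho_t\sin2\alpha$. Consequently,

$$\mathbb E_s\big[e^{-W_t(\alpha,w)}\big]=\bar Y_t(\alpha)\qquad\text{whenever }|w|\ge\sqrt d/2.\tag{5}$$

We also use the chi-squared tail bound

$$\gamma(|w|<\sqrt d/2)\le(e^{3/4}/4)^{d/2}\le e^{-0.3d}.\tag{6}$$

**Lemma B.2.** *Let $\rho\le1/2$ and $\eta=32D^{-10A}$. There is an event $\mathcal E_s$ with $Q_s(\mathcal E_s)\ge0.995$ on which the conclusions of Lemma B.1 hold and, for every $t$, the function $\log F_t$ and its first two derivatives are bounded by $\eta$ on $\mathbb R$.*

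**Proof.** Define $Y_t^\circ$ and $F_t^\circ$ like $Y_t$ and $F_t$, but with $\chi$ replaced by 1. Then $Y_t^\circ$ is an average over the unit sphere. All these functions are entire and $2\pi$-periodic in $\alpha$, and $\mathbb E_s[F_t^\circ(\alpha)]=1$.

Let $q$ be the inner product of two independent uniform unit vectors in $\mathbb R^d$. The Gaussian moment generating function gives

$$\mathbb E_s|F_t^\circ(\alpha)-1|^2=\mathbb E\big[\exp\{\beta d\,r(\alpha)\,q^p\}\big]-1,\qquad r(\alpha)=e(\alpha)^{\mathsf T}\Gamma(\rho_t)\,e(\bar\alpha).$$

For $|\operatorname{Im}\alpha|\le1$, we have $0\le r(\alpha)\le\frac32\cosh2\le6$.

The even moments of $q$ are at most those of $\mathrm N(0,1/d)$. So $\mathbb E[q^{2p}]\le(2p/d)^p$ and $\mathbb E[e^{12\beta dq^2}]\le2$. Using $|e^x-1|\le|x|e^{|x|}$ and the Cauchy–Schwarz inequality,

$$\mathbb E_s|F_t^\circ(\alpha)-1|^2\le6\beta d\,\mathbb E\big[|q|^pe^{6\beta dq^2}\big]\le d\,(2p/d)^{p/2}\le D^{1-p/4}\le D^{-24A}.$$

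By the mean value inequality on discs of radius $\frac12$, and by periodicity,

$$\sup_{|\operatorname{Im}\alpha|\le1/2}|F_t^\circ-1|^2\le\frac4\pi\int_{[0,2\pi]\times[-1,1]}|F_t^\circ-1|^2.$$

The right-hand side has expectation at most $16D^{-24A}$. By Markov's inequality and a union bound, $|F_t^\circ-1|\le D^{-10A}$ on the strip $|\operatorname{Im}\alpha|\le\frac12$ for all $t$, except with probability $16D^{-3A}$.

Let $\mathcal E_s$ be the intersection of this event with that of Lemma B.1. Its probability is at least $0.995$. On the strip, $|1/\bar Y_t|\le e^{d/100}$. So on $\mathcal E_s$, Lemma B.1 and (6) give

$$|F_t-F_t^\circ|\le2e^{-0.3d}e^{d/50}\le D^{-10A}.$$

Thus $\log F_t$ is analytic on the strip and bounded there by $4D^{-10A}$. Cauchy's estimates complete the proof. ∎

Under (3), we also have

$$T\eta\le\frac{\lambda}{100\kappa}\le\min\Big\{\frac a{100},\frac1{10\kappa}\Big\}.\tag{7}$$

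### B.3. Proof of Proposition 4.4

We work on $\mathcal E_s$. Let $s(i)$ be the sign of the group to which $\xi_i$ belongs.

*Step 1: the marginal of $\xi$.* By (2), this marginal is proportional to $e^{-V}$, where

$$V(\xi)=\bar V_s(\xi)-\sum_t\log F_t(\omega\xi_{i(t)}),\qquad\bar V_s(\xi)=\frac12\xi^{\mathsf T}\Sigma^{-1}\xi-\sum_i\frac{s(i)\,a}{2\omega}\sin(2\omega\xi_i).\tag{8}$$

The restrictions on $\kappa$ in Theorem 4.1 give

$$\omega^2v\le2\cdot10^{-4}.\tag{9}$$

So $2\omega a\le0.3/\kappa$. By (7), the Hessians of $V$ and $\bar V_s$ differ from $\Sigma^{-1}$ by diagonal matrices with entries at most $1/(2\kappa)$ in absolute value. By (1),

$$\nabla^2V,\ \nabla^2\bar V_s\ \succeq\ \tfrac12\Sigma^{-1}\ \succeq\ (2\kappa)^{-1}I.\tag{10}$$

Fact F1 now gives $\operatorname{var}_\pi(\xi_i)\le2v$.

*Step 2: membership of the class.* Assumption A1 and the claim for $\kappa=1$ follow from (1) and Lemma B.1.

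Given $\xi$, the potential of $w=w_{1:T}$ has Hessian at least $\frac34I$. The mixed Hessian of $U$ has norm at most $\frac14$. For smooth $f$,

$$\nabla_\xi\,\mathbb E[f\mid\xi]=\mathbb E[\nabla_\xi f\mid\xi]-\operatorname{cov}(f,\nabla_\xi U\mid\xi).$$

By F1 and the Cauchy–Schwarz inequality, the squared norm of the covariance is at most $\frac19\mathbb E[|\nabla_wf|^2\mid\xi]$. Decomposing the variance and using (10),

$$\operatorname{var}_\pi(f)\le\tfrac43\pi(|\nabla_wf|^2)+4\kappa\,\pi(|\nabla_\xi f|^2)+\tfrac{4\kappa}9\pi(|\nabla_wf|^2)\le4\kappa\,\pi(|\nabla f|^2).$$

This is A2.

For the logarithmic Sobolev inequality, we use the two-scale criterion of Otto and Reznikoff (2007). If the conditional laws have constant $K_1$, the marginal has constant $K_2$, and the mixed Hessian is bounded by $K_3$, then the joint law has constant at most $K_1+K_2+K_1^2K_2K_3^2$. With $K_1=\frac43$, $K_2=2\kappa$ and $K_3=\frac14$, this is at most $4\kappa$.

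*Step 3: the posterior means.* Integration by parts gives $\pi(\nabla V)=0$. By (7) and (8), this reads

$$\pi(\xi)=\Sigma\varphi,\qquad\big|\varphi_i-s(i)\,a\,\pi(\cos2\omega\xi_i)\big|\le a/100.$$

The row sums of $\Sigma$ are at most $\kappa$, so $|\pi(\xi_i)|\le1.01\lambda\sqrt v$. Hence $\pi(\xi_i^2)\le105v$. By (9),

$$\pi(\cos2\omega\xi_i)\ge1-2\omega^2\pi(\xi_i^2)\ge0.95.$$

Therefore

$$0.94\,a\le s(i)\,\varphi_i\le1.01\,a.$$

In the parameter problem, this gives $s\,\pi(\theta)\ge0.94\kappa a\ge0.9\lambda\sqrt v$.

In the smoothing problem, let $\xi_t$ be a core coordinate of group $g$, and put $\varrho=1-1/\tau$. The group has at least $\lceil\tau\rceil$ elements, so

$$\sum_{u\in g}\varrho^{|t-u|}\ge\tau(1-\varrho^{\lceil\tau\rceil})\ge\frac\tau2,\qquad\sum_{u\notin g}\varrho^{|t-u|}\le2\tau e^{-4}.$$

Since $\Sigma_{tt}\ge\tau/2$ and $a=\lambda\tau^{-3/2}$,

$$s_g\,\pi(\xi_t)\ge\frac\tau2\,a\tau\,(0.47-2.02e^{-4})\ge\frac{\lambda\sqrt\tau}5.\qquad∎$$

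### B.4. Proof of Proposition 4.5

*Step 1: planting the initial draw.* Let $\bar\pi_s\propto e^{-\bar V_s}$. Define $\widetilde P_s$ by the following procedure.

1. Sample $\xi\sim\bar\pi_s$ and, independently, $w_1,\dots,w_T\sim\gamma$. These form the initial draw.
2. Independently for each $t$, sample $J_t$ from its law under $Q_s$, tilted by $\exp\{-W_t(\omega\xi_{i(t)},w_t)\}$.

The tilt is the exponential of a linear function of $J_t$. So, given the initial draw, $J_t$ is Gaussian with

$$\text{mean }(\Gamma(\rho_t)\otimes I)\,y_t,\qquad\text{covariance }\Gamma(\rho_t)\otimes I,\qquad y_t=-e(\omega\xi_{i(t)})\otimes\Phi(w_t).\tag{11}$$

The vector $y_t$ is a function of the initial draw that does not involve $s$, and $|y_t|^2\le\beta d$.

Let $\mathcal F$ be the event that $|w_t|\ge\sqrt d/2$ for all $t$. By (5), on $\mathcal F$ the two laws have the same density up to their normalising constants. More precisely,

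$$\frac{\mathrm d\widetilde P_s}{\mathrm dP_s}=\int\prod_tF_t(\omega\xi'_{i(t)})\,\bar\pi_s(\mathrm d\xi')\qquad\text{on }\mathcal F.$$

On $\mathcal E_s$, the right-hand side is at least $e^{-T\eta}$.

Also on $\mathcal E_s$, the posterior law of $w_t$ given $\xi$ has density at most $e^{d/50}$ with respect to $\gamma$. So (6) gives $P_s(\mathcal E_s\setminus\mathcal F)\le Te^{-d/4}$. Therefore

$$\mathrm{TV}(P_s,\widetilde P_s)\le1-e^{-T\eta}P_s(\mathcal E_s\cap\mathcal F)\le T\eta+0.005+Te^{-d/4}\le0.01.$$

*Step 2: information in the initial draw.* Only the law of $\xi$ depends on $s$. The gradient of $\bar V_s-\bar V_{s^g}$ has entries at most $2a$ in absolute value, and it vanishes outside the slow coordinates of group $g$. There are at most $34\kappa/v$ of those. By (10) and F1,

$$\mathrm{KL}(\bar\pi_s\,\|\,\bar\pi_{s^g})\le\kappa\cdot4a^2\cdot34\kappa/v=136\lambda^2.$$

*Step 3: information in the queries.* Condition on the initial draw and on the algorithm's internal randomness.

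By Gram–Schmidt orthogonalisation, we may assume that the vectors queried for each factor are orthonormal. A query in the span of earlier ones reveals nothing and is dropped. By (11), the answer to a new query $u$ to factor $t$ has, given the past, the law

$$\mathrm N\big(\Gamma(\rho_t)\,y,\ \Gamma(\rho_t)\big),\qquad y=(\langle y_t^0,u\rangle,\langle y_t^1,u\rangle)^{\mathsf T}.$$

If $t$ is not in group $g$, this law is the same under $s$ and $s^g$. If $t$ is in group $g$, the divergence between the two laws is at most

$$\frac{2\rho^2}{1-\rho^2}+\frac{2\rho^2|y|^2}{1-\rho}\le4\rho^2(1+|y|^2).$$

By Bessel's inequality, the sum of $|y|^2$ over all queries to factor $t$ is at most $|y_t|^2\le\beta d$. The group has at most $34b$ factors. The chain rule for the divergence therefore gives

$$\mathrm{KL}(\mathcal T_s\,\|\,\mathcal T_{s^g})\le136\lambda^2+4\rho^2\big(\widetilde{\mathbb E}_s[n_g]+34b\beta d\big).$$

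By (2), $\rho^2b\beta d\le10^4\lambda^2/\beta$, which proves the first claim. Without an initial draw, Step 3 applies directly under $Q_s$, with $y_t=0$. ∎

### B.5. Proof of Theorem 4.1

For a large universal constant $K$, choose

$$\lambda^2=\frac{\beta^2}{K}\Big(1+\frac n{TD\kappa}\Big)^{-1}.$$

Then $\rho\le1/2$ by (2). Since $\beta\ge cD^{-2}$ and $n\le D^A$, we also have $\lambda\ge D^{-3A}$. So (3) holds.

Fix an algorithm. On models outside the class, let it behave arbitrarily within its budget.

Choose the signs $s$ uniformly at random. Independently, choose a core coordinate $i$ uniformly at random, and let $g$ be its group. Each group is chosen with probability at most $68b/T$, and $\sum_gn_g\le2n$. By Proposition 4.5 and (2), the average of $\mathrm{KL}(\mathcal T_s\|\mathcal T_{s^g})$ is at most

$$\frac{C\lambda^2}\beta+\frac{C\rho^2bn}T\le\frac{C\lambda^2}{\beta^2}\Big(1+\frac n{TD\kappa}\Big)=\frac CK\le\frac18,$$

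provided that $K$ is large enough. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathcal T_s,\mathcal T_{s^g})$ is at most $1/4$.

Let $\hat\mu_i$ be the algorithm's estimate of $\pi(\xi_i)$. Pairing $s$ with $s^g$ shows that the average of $\widetilde P_s(s_g\hat\mu_i\le0)$ is at least $3/8$. Passing from $\widetilde P_s$ to $P_s$ and intersecting with $\mathcal E_s$, we find that the event

$$\mathcal E_s\cap\{s_g\hat\mu_i\le0\}$$

has average $P_s$-probability at least $3/8-0.015\ge1/3$.

By Proposition 4.4, on this event the model lies in the class and

$$\frac{(\hat\mu_i-\pi(\xi_i))^2}{\operatorname{var}_\pi(\xi_i)}\ge\frac{\lambda^2}{50}.$$

At least half of the slow coordinates are core coordinates. So the worst-case risk is at least $\lambda^2/300$. Since $\beta^2\ge cA^{-12}$, both bounds follow.

The transition densities do not depend on $J$, so revealing them changes nothing. Gradients were accounted for in Section 4.4. The claim for $\kappa=1$ follows from part 1 of Proposition 4.4. ∎

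### B.6. Proof of Proposition 4.3

Use the parameter problem with $\lambda=10$. For fixed $A$ and large $D$, (2) gives $\rho\le1/2$. Every hard model has $\nabla U(0)=0$, because $\Phi$ vanishes near the origin.

On $\mathcal E_s$, Proposition 4.4 and Chebyshev's inequality give

$$\pi(s\theta\le0)\le2/81.$$

So the output of the algorithm has sign $s$ with probability at least $1-\frac14-\frac2{81}-0.005>0.7$. The transcripts for $s=1$ and $s=-1$ are thus at total variation distance at least $0.4$.

Suppose the algorithm makes at most $m$ paired queries. By Pinsker's inequality and Proposition 4.5, $4\rho^2m\ge0.32$. By (2),

$$m\ge c\beta^2TD\kappa\ge cA^{-12}TD\kappa.$$

A value costs one paired query and a gradient costs at most $2D$. ∎
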